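# The Price of the Right to Be Forgotten in Incentivized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server that honors the right to be forgotten must let users revoke data after they learn what participation costs them. Existing comparisons of the unlearning-allowed and unlearning-forbidden scenarios concern particular mechanisms and leave open how much this right can cost. This paper determines the price exactly, over all mechanisms. Let $h(d)$ be the accuracy loss attributed to a user who contributes $d$ units of data. For given unit costs, we show that every contract forbidding revocation can be replaced by a single tariff that permits any revocation at any time. The tariff pays the same total, leaves users no worse off in total, and is at least as accurate as if each user had discarded a uniformly random fraction of his data. No mechanism guarantees a better factor. At equal budget, the worst-case increase in accuracy loss is therefore exactly $\sup_d \int_0^d h/(d\,h(d))$. For $h(d)=d^{-\alpha}$, this is $1/(1-\alpha)$ if $\alpha<1$ and infinite otherwise. We also construct minimax-optimal tariffs that need only each type's share and expected cost. Their guarantee holds in every equilibrium, even when revocations impose unlearning costs on other users. Finally, if the server observes training losses and $h(d)=1/d$, the price is $1$ for one private privacy parameter and $\Theta(\log k)$ for $k$ of them.

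## 1 Introduction

### 1.1 Background and Motivations

A user who joins a federated learning platform does not yet know how strongly the trained model will expose his data. He finds out during or after training. The right to be forgotten lets him act on this knowledge by revoking data, which the platform must then unlearn. A binding purchase of data thus becomes an option held by the user.

Ding, Sun, Wei, and Berry [1] initiated the study of incentives in this setting. They designed a contract followed by retention offers, and asked whether the server and the users gain or lose when unlearning is allowed. Their answer compares two specific mechanisms, with revocation and retention rates given in advance. A regulator also needs to know how much of any loss is unavoidable and how much is due to the mechanism.

There are three challenges in answering this. First, users have multi-dimensional private information that grows over time, and they can combine an initial misreport with a later revocation. Second, a reward high enough to retain an unlucky user also attracts users for whom it was not intended. Third, revocations create unlearning work for others and change their losses, so the distribution of costs is itself an equilibrium outcome. The server may know what a type of user costs on average, but little about how that cost will be realized. This leads to the first question.

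**Question 1.** *If the server knows only the share and expected cost of each type, what is its optimal mechanism for federated learning and unlearning?*

The second question concerns the right itself.

**Question 2.** *When the server may use any mechanism, how much accuracy can the right to be forgotten cost at a given budget?*

### 1.2 Contributions

- *Exact price of the right to be forgotten.* We convert any unlearning-forbidden contract into a tariff with unrestricted revocation, the same budget, and no smaller total user payoff. The conversion at worst replaces $h(d)$ by its average over $[0,d]$ (Theorem 2). A lower bound against all dynamic, randomized mechanisms shows that the resulting factor is exact for every learning curve (Theorem 3).
- *Optimal mechanism without revocation statistics.* A convex program with one variable per type gives tariffs that are minimax optimal among all mechanisms (Theorem 1). Their guarantee covers any number of revocation periods, private information of any dimension, unlearning externalities, and every equilibrium.
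- *Role of multi-dimensional private information.* If rewards can depend on training losses and users have one privacy parameter, the right costs nothing. With $k$ parameters and the accuracy model of [1], its price is $\Theta(\log k)$ (Theorem 4).
- *Insights.* Learning rates $d^{-\alpha}$ with $\alpha<1$ survive up to a constant, which is exactly $2$ for $d^{-1/2}$. For bounded learning curves, the rate $1/d$ loses a logarithm in the worst case, and faster polynomial rates fall to $1/d$.

### 1.3 Related Work

The closest result is the comparison in [1, Proposition 6], which gives sign conditions for the two mechanisms of that paper. Later work studies equilibria with partial revocation [2], incentives for staying users [3], and prices for retaining data after training [4], [5]. To our knowledge, none gives a tight bound on the cost of the right over all mechanisms.

In economics, our two scenarios correspond to sequential screening [6] and its version with withdrawal rights. Krähmer and Strausz [7] show that withdrawal rights make a static contract optimal in their model, with ambiguous welfare effects. Bergemann, Castro, and Weintraub [8] characterize when static contracts are optimal. Haberman, Jagadeesan, and Yang [9] show that returns make separate sales optimal for independent values. These results describe the form of optimal mechanisms. We bound their performance for arbitrary cost distributions and show that the bound is exact.

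Carrasco et al. [10] solve robust nonlinear pricing with a known mean by making the principal's payoff affine in the agent's type. We use this idea, and the one-type case of Theorem 1 is a procurement counterpart of their result. Other robust formulations concern prior-free surplus guarantees [11] and sequential screening without withdrawal [12]. Logarithmic allocation rules appear in budget-feasible procurement [13], and the objective $1/d$ appears in survey design [14]. Our $\log k$ gap parallels the gap between bundled and separate sales [15].

We also use two classical tools. Lemma 2 is the index amortization of [16]–[18]. The concave majorant in Lemma 3 is an instance of Halperin's level function [19], or ironing [20]. The comparison with uniform thinning in that lemma is the main new step.

Sections 2 and 3 present the model. Section 4 answers Question 1, and Section 5 answers Question 2. Section 6 treats observable losses, and Section 7 concludes. All proofs are in the appendices.

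## 2 Characterization of Accuracy Loss and Unlearning Costs

### 2.1 Model Accuracy

The convergence bounds in [1] lead to an accuracy loss proportional to $\sum_i 1/d_i$, where $d_i$ is user $i$'s data size. We keep the additive form and allow a general summand.

**Definition 1 (Learning Curve).** A learning curve is a convex, nonincreasing function $h:(0,\infty)\to(0,\infty)$ that tends to $0$ at infinity. We set $h(0)=h(0+)\le\infty$. Its *thinned curve* is

$$\bar h(d)=\frac1d\int_0^d h(y)\,dy=\mathbb E[h(Ud)],\qquad U\sim\mathrm{Uniform}[0,1].$$

We call $h$ *integrable* if $\int_0^1h<\infty$.

The thinned curve is convex and nonincreasing. Derivatives of convex and concave functions are right derivatives throughout.

We charge $h(0)$ for a user who leaves, whereas [1] drops his term. The server therefore continues to care about accuracy on the whole population.

### 2.2 Unlearning Costs

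In [1], each unit of enrolled data costs its owner $\theta T$ during $T$ training rounds. Each retained unit then costs a further $\xi\ell+\theta T_{\rm un}$. Here $\ell$ is the user's training loss, $\xi$ is his privacy sensitivity, and $T_{\rm un}$ is the number of unlearning rounds caused by revocations.

Retraining from scratch is always available, so we may take $T_{\rm un}\le T$. Unlearning then at most doubles the expected unit cost $\theta T+\xi\mathbb E[\ell]$. Our upper bounds use only a bound of this kind, and the next section allows much more general costs.

## 3 System Model

### 3.1 User Type

There are finitely many risk-neutral users. Each has private type $j\in\{1,\dots,J\}$ with probability $f_j>0$. Let $u_j=f_1+\dots+f_j$ and $u_0=0$. Users of the same type may differ in further private information of any dimension.

We identify a vector $(g_1,\dots,g_J)$ with the step function $g(s)=g_j$ for $s\in(u_{j-1},u_j]$. Integrals without limits are over $(0,1)$.

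There are periods $n=0,\dots,N$. A user enrolls $x_0\ge0$ units of data in period $0$. In each later period he observes a signal and may irreversibly revoke part of his data, as in [2]. Thus $x_0\ge x_1\ge\dots\ge x_N\ge0$, and we write $x=x_N$ for the retained amount. His cost is

$$\sum_{n=0}^N c_nx_n,$$

where the unit costs $c_n\ge0$ are random. Section 2.2 is the case $N=1$, $c_0=\theta T$, and $c_1=\xi\ell+\theta T_{\rm un}$.

An *environment* specifies the distribution of a random state, which includes all types and initial information. It also specifies each user's signals and unit costs as functions of the state and of the amounts revoked so far by all users. For example, $T_{\rm un}$ may depend on the losses of everyone who has revoked. The environment is *exogenous* if signals and unit costs depend on the state alone.

**Definition 2 (Bounded Environment).** Given $0\le\pi_1<\dots<\pi_J$, an environment is *$\pi$-bounded* if

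$$\mathbb E\Big[\sum_nc_n\;\Big|\;\text{type }j\Big]\le\pi_j$$

for every user, type, and strategy profile.

### 3.2 Games and Strategies

**Unlearning-allowed scenario.** The interaction has four stages.

- Stage I: The server commits to a mechanism.
- Stage II: Users enroll data or decline, and training takes place.
- Stage III: In periods $1,\dots,N$, users receive signals and revoke data, which is unlearned.
- Stage IV: The server pays rewards.

A *mechanism* is any protocol of messages, permitted data sizes, and rewards. It may be randomized and may include menus and retention offers. It must grant the following *minimal right*: after any signal, a user may revoke all his remaining data, and his total reward is then nonnegative. Until Section 6, the server observes only messages and data sizes.

A *tariff* is a mechanism that lets users choose all data sizes freely and pays $R(x)$. The function $R$ is nonnegative, bounded, continuous, nondecreasing, and concave. Our upper bounds in Sections 4 and 5 use tariffs, while our lower bounds assume only the minimal right.

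An *equilibrium* is a strategy profile from which no user can gain by deviating, conditionally on any realization of his private information. We ignore null sets.

**Unlearning-forbidden scenario.** Given everything he knows in Stage II, a type-$j$ user has expected unit cost $\Pi_j$, where $0\le\Pi_1<\dots<\Pi_J$. As in [1], the server offers a contract $\{(d_j,r_j)\}_j$ of data sizes $d_j>0$ and rewards $r_j$. The contract is *feasible* if

$$r_j-\Pi_jd_j\ge\max\{0,\;r_l-\Pi_jd_l\}\qquad\text{for all }j,l.$$

### 3.3 Payoffs

A user's payoff is his reward minus his cost. Taking expectations also over a uniformly random user, define

$$L=\mathbb E[h(x)],\qquad B=\mathbb E[\text{reward}],\qquad W=L+B.$$

These are the accuracy loss, the budget, and the server's cost. Any relative weight on accuracy is absorbed into $h$. For a contract in the unlearning-forbidden scenario, they become

$$L_0=\sum_jf_jh(d_j),\qquad B_0=\sum_jf_jr_j,\qquad W_0=L_0+B_0.$$

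## 4 Optimal Incentive Mechanism in Unlearning-Allowed Scenario

We first analyze the users' response to a tariff and then the server's choice.

### 4.1 Users' Decisions in Stages II and III

The revocation game may have many equilibria. All of them satisfy one inequality.

**Lemma 1.** *In a $\pi$-bounded environment, every equilibrium of a tariff $R$ satisfies $\mathbb E[R'(x)\mid\text{type }j]\le\pi_j$ for all $j$.*

The proof is in Appendix A. A user can always enroll slightly more data and never revoke it, so his expected marginal reward cannot exceed his expected unit cost.

In exogenous environments, one random number summarizes the user's whole cost process. Let $\mathcal F_n$ be his information when choosing $x_n$.

**Lemma 2.** *In an exogenous $\pi$-bounded environment, there are $\mathcal F_n$-measurable indices $\sigma_n\ge\mathbb E[c_n\mid\mathcal F_n]$ such that $\kappa=\max_n\sigma_n$ has the following properties.*

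*(a) $\mathbb E[\kappa\mid\mathcal F_0]=\mathbb E[\sum_nc_n\mid\mathcal F_0]$.*

*(b) Every strategy satisfies $\mathbb E[\sum_nc_nx_n]\ge\mathbb E[\kappa x]$. Equality holds if $x_n=X(\max_{r\le n}\sigma_r)$ for a nonincreasing function $X$.*

The proof is in Appendix B. If $X(\kappa)$ maximizes $R(x)-\kappa x$ almost surely, the strategy in (b) is optimal. In particular, every tariff has an equilibrium in such an environment when $c_0>0$.

### 4.2 Server's Tariff in Stage I

A *profile* is a vector $m$ with $m_1\ge\dots\ge m_J>0$. Define

$$w(s)=\int_s^1\frac{m(v)}{v}\,dv,\qquad V(m)=\int h(w(s))\,ds+\sum_jf_jm_j\pi_j. \tag{1}$$

The function $w$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. It is the data size intended for a user whose realized cost has rank $s$. For integrable $h$, define $R_m$ by $R_m(0)=0$ and

$$R_m'(w(s))=\frac1s\int_0^s-h'(w(v))\,dv,\qquad 0<s<1. \tag{2}$$

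The marginal reward at a data size is thus the average marginal value of data over the users intended to retain more than that size.

**Theorem 1.** *Let $h$ be integrable.*

*(a) For every profile $m$, the function $R_m$ is a tariff. In every $\pi$-bounded environment, each of its equilibria has $W\le V(m)$.*

*(b) If $\pi_1>0$, there is an exogenous $\pi$-bounded environment in which every equilibrium of every mechanism has $W\ge\inf_mV(m)$.*

The proof is in Appendix C. The best guarantee available to the server is the value of the convex program $\inf_mV(m)$, and the tariffs $R_m$ attain or approach it. Menus and individual retention offers cannot improve this guarantee.

With one type, the tariff is

$$R_m(x)=\mathbb E[h(Y)-h(Y+x)],$$

where $Y$ is exponential with mean $m_1$. The user is paid the value his data would add to a random stock of existing data.

## 5 Comparison with Unlearning-Forbidden Scenario

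The right to be forgotten changes users' incentives, and it may also raise their unit costs. We isolate the first effect as follows.

**Definition 3 (Matched Environment).** An environment is *matched* if it is exogenous and $\mathbb E[\sum_nc_n\mid\mathcal F_0]=\Pi_j$ for every type-$j$ user.

The unlearning-forbidden scenario is then the same environment with revocation disabled. We account for additional unlearning costs in Corollary 1.

### 5.1 From Contracts to Tariffs

Fix a feasible contract. Incentive compatibility gives $d_1\ge\dots\ge d_J$. Let $\delta_j=d_j-d_{j+1}$, with $d_{J+1}=0$. Define the *pooled profile* $m$ as the slope of the least concave majorant on $[0,1]$ of

$$M(s)=\sum_{j:\,u_j\le s}u_j\delta_j.$$

It is a profile because $\delta_J>0$, and it can be computed in $O(J)$ time.

**Lemma 3.** *The pooled profile and its function $w$ satisfy*

*(a) $\int\Pi\,m\le\sum_ju_j\delta_j\Pi_j\le B_0$;*

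*(b) $\int\Pi\,w\le\sum_jf_j\Pi_jd_j$;*

*(c) $\int h(\min\{w,d_1\})\le\sum_jf_j\bar h(d_j)$ for every learning curve $h$.*

The proof is in Appendix D. Under a tariff that implements $w$, the budget is an integral of realized costs with weight $m$. Since $m$ is nonincreasing, spreading those costs around their means cannot increase the budget. Part (c) bounds the accuracy given up to obtain this monotonicity.

**Theorem 2.** *For every matched environment and feasible contract, there are a tariff and an equilibrium such that*

*(a) the budget is $B=B_0$, and no user enrolls more than $d_1$ units;*

*(b) the users' total expected payoff is at least that under the contract;*

*(c) $L\le\sum_jf_j\bar h(d_j)$, simultaneously for every learning curve $h$.*

The proof is in Appendix E. This tariff uses the distribution of costs. Combining Theorem 1(a) with Lemma 3(a) and (c) removes that requirement and admits unlearning externalities.

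**Corollary 1.** *Let $h$ be integrable, let $m$ be the pooled profile of a feasible contract, and let $\rho>0$. In every $\rho\Pi$-bounded environment, every equilibrium of $R_m$ satisfies*

$$W\le\sum_jf_j\bar h(d_j)+\rho B_0.$$

The costs in Section 2.2 allow $\rho=2$, regardless of how revocations trigger one another. If the right lowers perceived privacy costs, as assumed in [1], the same bound holds.

### 5.2 The Exact Price

**Definition 4 (Price).** For a matched environment and a feasible contract, let $L^*$ be the infimum of $L$ over all mechanisms and equilibria with $B\le B_0$. The *price of the right to be forgotten*, $\mathrm{Price}(h)$, is the supremum of $L^*/L_0$ over all type distributions, matched environments, and feasible contracts.

The next proposition shows that uniform thinning is unavoidable at every data size.

**Proposition 1.** *Let $h$ be integrable, $d>0$, and $0<\varepsilon<1$. There is a matched environment with two types and one revocation period, in which feasible contracts have budget $B_0=\bar h(d)-h(d)$ and loss $L_0$ arbitrarily close to $\varepsilon h(d)$, while*

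$$L^*\ge\varepsilon\Big(\bar h(d)-\frac{\varepsilon}{1-\varepsilon}B_0\Big).$$

In this environment, a minority learns its privacy cost after training and the majority has no cost. Any reward offered to retain the minority can also be claimed by the majority.

**Theorem 3.** *For every learning curve,*

$$\mathrm{Price}(h)=\sup_{d>0}\frac{\bar h(d)}{h(d)}.$$

*For $h(d)=d^{-\alpha}$, the price is $1/(1-\alpha)$ if $0<\alpha<1$ and infinite if $\alpha\ge1$.*

**Corollary 2.** *Let $h(d)=d^{-\alpha}$ with $0<\alpha<1$. For every feasible contract and $\rho>0$, some tariff satisfies*

$$W\le\Big(\frac{\rho^\alpha}{1-\alpha}\Big)^{1/(1+\alpha)}W_0$$

*in every equilibrium of every $\rho\Pi$-bounded environment. For $\rho=1$, the factor cannot be improved, even by mechanisms that know the environment.*

The proofs of these three statements are in Appendix F. For $\alpha=1/2$, the server's optimal cost rises by a factor of at most $2^{2/3}$ when $\rho=1$. It at most doubles when full retraining is included. Table 1 lists other consequences.

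**Table 1. Worst-case effect of the right at equal budget**

| Learning curve $h(d)$ | Thinned curve $\bar h(d)$ | Effect |
|---|---|---|
| $d^{-\alpha}$, $\alpha<1$ | $d^{-\alpha}/(1-\alpha)$ | constant factor |
| $(1+d)^{-1}$ | $\ln(1+d)/d$ | logarithmic factor |
| $(1+d)^{-\alpha}$, $\alpha>1$ | $\sim 1/((\alpha-1)d)$ | rate falls to $1/d$ |
| $1/d$ | $\infty$ | unbounded factor |

The right can also help the server. Suppose that $c_0=0$ and that $c_1$ equals $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. The contract $(1,1)$ has $L_0=B_0=1$ for $h(d)=d^{-\alpha}$. The tariff $\min\{x/\varepsilon,1\}$ has equilibria with the same budget and loss arbitrarily close to $\varepsilon^{1-\alpha}$. For $\alpha<1$, the server can therefore gain an unbounded factor but lose only a bounded one.

## 6 Observable Training Losses

In [1], the server observes training losses. The upper bounds above remain valid in that case, but Proposition 1 relies on costs that are learned privately. We now determine how much observation helps.

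Let $N=1$ and

$$c_0=\theta T,\qquad c_1=\sum_{a=1}^k\xi_a\ell_a.$$

The user privately knows $(\theta,\xi_1,\dots,\xi_k)\ge0$ from the start. The vector $\ell\ge0$ may record, for example, his losses on $k$ kinds of data. It is independent of $(\theta,\xi)$, normalized by $\mathbb E[\ell_a]=1$, and revealed to both parties after training. Mechanisms may depend on it.

Users are independent and identically distributed, and $\Pi=\theta T+\sum_a\xi_a$ takes finitely many positive values. Let $\mathrm{Price}_k(h)$ be the price in this class, and put $\omega_b=\sum_{a=b}^k1/a$.

**Theorem 4.**

*(a) $\mathrm{Price}_1(h)=1$ for every learning curve.*

*(b) Even if all users have the same expected cost,*

$$\mathrm{Price}_k(h)\ge\sup_{d>0}\frac1{k\,h(d)}\sum_{b=1}^kh(d\,\omega_b).$$

*(c) For $h(d)=1/d$,*

$$\ln k-1\le\mathrm{Price}_k(h)\le8\ln(k+3).$$

The proof is in Appendix G. For part (a), the server multiplies each contract reward by the realized loss. Nobody revokes, so no unlearning cost arises either. Thus, when the types in [1] share a loss distribution, the right need not cost the server anything.

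This conclusion fails with several privacy parameters. For $h(d)=d^{-\alpha}$ with $\alpha<1$, part (b) and Fatou's lemma give

$$\liminf_{k\to\infty}\mathrm{Price}_k(h)\ge\int\big(\ln(1/s)\big)^{-\alpha}ds=\Gamma(1-\alpha)\ge\frac{0.88}{1-\alpha}.$$

With high-dimensional private information, observing everything that users learn in training lowers the worst-case price by at most 12%.

## 7 Conclusion

We have determined the worst-case accuracy cost of the right to be forgotten over all mechanisms. It equals the cost of discarding a uniformly random fraction of each user's data, and a single tariff achieves this bound without reducing the users' total payoff. Related tariffs are minimax optimal and protect the server in every equilibrium of the revocation game.

These results assume an additive accuracy loss, costs linear in data size, and a platform that supports partial unlearning. We have not shown that the dependence on the overhead $\rho$ is tight. The leading constant in Theorem 4(c) also remains open.

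## Appendix A: Proof of Lemma 1

Fix a user and $\delta>0$. When his type is $j$, let him enroll $\delta$ additional units and then revoke the same amounts that his equilibrium strategy prescribes. By induction over periods, all signals, revocations, and unit costs are unchanged. His payoff changes by $R(x+\delta)-R(x)-\delta\sum_nc_n$. Hence

$$\mathbb E\Big[\frac{R(x+\delta)-R(x)}{\delta}\;\Big|\;\text{type }j\Big]\le\pi_j.$$

By concavity, the quotient increases to $R'(x)$ as $\delta\downarrow0$. Monotone convergence completes the proof. ∎

## Appendix B: Proof of Lemma 2

Replacing $c_n$ by $\mathbb E[c_n\mid\mathcal F_n]$ changes no expected cost. Set $\kappa_{N+1}=0$. For $n=N,\dots,0$, let $\sigma_n$ be the smallest nonnegative solution of

$$\mathbb E[(\sigma_n-\kappa_{n+1})_+\mid\mathcal F_n]=c_n,$$

and set $\kappa_n=\max\{\sigma_n,\kappa_{n+1}\}$. Under a regular conditional distribution, the left side is continuous and nondecreasing in $\sigma_n$, from $0$ to $\infty$. So $\sigma_n$ exists, is $\mathcal F_n$-measurable, and is at least $c_n$.

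We have $\kappa_0=\kappa$ and $\mathbb E[\kappa_n-\kappa_{n+1}\mid\mathcal F_n]=c_n$. Summing gives (a). Since $x_n\ge x$ and $\kappa_n\ge\kappa_{n+1}$,

$$\mathbb E\sum_nc_nx_n=\mathbb E\sum_n(\kappa_n-\kappa_{n+1})x_n\ge\mathbb E[\kappa x].$$

If $\kappa_n>\kappa_{n+1}$, then $\sigma_n$ exceeds all later indices. The strategy in (b) then has $x_n=x$, so equality holds for it. ∎

## Appendix C: Proof of Theorem 1

We use two standard facts.

**Fact 1 (Envelope bound [20]).** Let $q$ be nonnegative, nondecreasing, and locally absolutely continuous on $(0,1)$. Suppose that $y\ge0$ and $P$ satisfy

$$P(s)-q(s)y(s)\ge\max\{0,\;P(s')-q(s)y(s')\}\qquad\text{for all }s,s'.$$

Then $P(s)\ge q(s)y(s)+\int_s^1y(v)q'(v)\,dv$.

**Fact 2 (Strassen's theorem [21, Section 4.A]).** Suppose that the quantile functions of integrable random variables $X,Y$ satisfy $\int_0^uq_X\le\int_0^uq_Y$ for all $u\in[0,1]$. Then $X$ and $Y$ can be coupled so that $\mathbb E[X\mid Y]\le Y$.

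In both parts of the proof, write

$$\varphi(s)=-h'(w(s)),\qquad p(s)=\frac1s\int_0^s\varphi(v)\,dv.$$

Both functions are nondecreasing, and $p+sp'=\varphi$ almost everywhere.

**Part (a).** Convexity gives $-yh'(y)\le2h(y/2)$. Also, $w(s)\ge m_J(1-s)$. By Fubini's theorem and integrability of $h$,

$$\int pm=\int\varphi w<\infty.$$

Thus $R=R_m$ is finite, continuous, nondecreasing, and concave, with

$$R(w(s))=\int_s^1\frac{p(v)m(v)}v\,dv,\qquad\int R(w(s))\,ds=\int pm. \tag{3}$$

Let $G_j(s)=h(w(s))+R(w(s))-m_jp(s)$. This function is locally absolutely continuous, and almost everywhere

$$G_j'(s)=(\varphi(s)-p(s))\frac{m(s)}s-m_jp'(s)=(m(s)-m_j)\,p'(s).$$

Since $m$ is nonincreasing, $G_j$ is nondecreasing before $(u_{j-1},u_j)$, constant on it, and nonincreasing after it. Call the constant $a_j$. Then

$$h(x)+R(x)\le a_j+m_jR'(x) \tag{4}$$

for all $x>0$, and for $x=0$ by taking limits. As $R'$ is nonincreasing, (4) also shows that $R$ is bounded, so $R$ is a tariff.

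By (3),

$$\sum_jf_ja_j=\int\big(h(w)+R(w)-mp\big)=\int h(w).$$

Apply (4) to each type-$j$ user, take expectations, and use Lemma 1. This gives $W\le V(m)$.

**Part (b).** Write $m=\sum_j\lambda_j\mathbf 1_{(0,u_j]}$ and allow all $\lambda\ge0$. With $g_j(s)=(\ln(u_j/s))_+$ and $C_j=\sum_{l\le j}f_l\pi_l>0$, we have

$$w=\sum_j\lambda_jg_j,\qquad V=\int h(w)+\sum_j\lambda_jC_j.$$

This function of $\lambda$ is coercive, and it is lower semicontinuous by Fatou's lemma. Fix a minimizer, with value $V^*<\infty$. Increasing $\lambda_J$ by $\eta>0$ gives a profile and raises $V$ by at most $\eta C_J$. Hence $V^*=\inf_mV(m)$.

The minimizer satisfies

$$\int\varphi g_j\le C_j\quad\text{for all }j,\qquad\int\varphi w\ge\sum_j\lambda_jC_j. \tag{5}$$

The first condition follows by increasing $\lambda_j$ and using monotone convergence. It implies that $\varphi$ is finite on $(0,1)$.

For the second, replace $\lambda$ by $(1-\eta)\lambda$ with $\eta\le1/2$. The quotient $(h((1-\eta)w)-h(w))/\eta$ vanishes where $w=0$. On $\{w>0\}$ it is at most $2h(w/2)$. This bound is integrable there, since $w(s)\ge\lambda_l(u_l-s)$ for the last index $l$ with $\lambda_l>0$. As $w$ is strictly decreasing where positive, the quotient tends to $\varphi w$ almost everywhere. Dominated convergence gives the condition.

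By Fubini's theorem and (5), $\int_0^{u_j}p=\int\varphi g_j\le\int_0^{u_j}\pi$. The function $u\mapsto\int_0^up$ is convex, while $u\mapsto\int_0^u\pi$ is linear between consecutive $u_j$. The inequality therefore holds for every $u$. By Fact 2, we can couple a uniform rank $S$ with a type so that $\mathbb E[p(S)\mid\text{type }j]\le\pi_j$.

Draw these pairs independently across users. Let $N=1$, $c_0=0$, and $c_1=p(S)$, and reveal $S$ to its user at the start. This environment is exogenous and $\pi$-bounded.

Fix an equilibrium of any mechanism with $W<\infty$, and fix a user. Let $P(s)$ and $y(s)$ be his expected reward and retained data given $S=s$. He can decline or imitate any other rank, so Fact 1 gives

$$\int P\ge\int y\,(p+sp')=\int y\varphi.$$

By Jensen's inequality, the tangent inequality for $h$ at $w(s)$, and (5), the server's expected cost from this user is at least

$$\int\big(h(y)+\varphi y\big)\ge\int\big(h(w)+\varphi w\big)\ge V^*.\qquad∎$$

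## Appendix D: Proof of Lemma 3

Let $\mu$ have mass $u_j\delta_j$ at each $u_j$, so that $M(s)=\mu((0,s])$. The concave majorant is piecewise linear with breakpoints among the $u_j$. It agrees with $M$ at its breakpoints, including $0$ and $1$.

For a breakpoint $b$, the measures $m(v)\,dv$ and $\mu$ have equal mass on $(b,1]$, and the former has the larger distribution function there. Hence, for every bounded nondecreasing $\psi$ on $(b,1]$,

$$\int_b^1\psi(v)m(v)\,dv\le\int_{(b,1]}\psi\,d\mu. \tag{6}$$

**Part (a).** Taking $b=0$ and $\psi=\Pi$ in (6) gives the first inequality. Feasibility gives $r_J\ge\Pi_J\delta_J$ and $r_j\ge r_{j+1}+\Pi_j\delta_j$. Thus $r_j\ge\sum_{l\ge j}\Pi_l\delta_l$. Averaging over $j$ gives the second inequality.

**Part (b).** The function $\psi(v)=v^{-1}\int_0^v\Pi$ is nondecreasing. By Fubini's theorem and (6),

$$\int\Pi w=\int\psi m\le\sum_l\delta_l\sum_{j\le l}f_j\Pi_j=\sum_jf_j\Pi_jd_j.$$

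**Part (c).** Let $a<b$ be consecutive breakpoints, and let $\hat m$ be the slope between them. Then

$$\sum_{a<u_l\le b}u_l\delta_l=\hat m(b-a).$$

Put $\underline d=\sum_{u_l>b}\delta_l$. Taking $\psi(v)=-1/v$ in (6) gives $w(b)\ge\underline d$.

Let $\hat d$ be the average of the step function $d(s)$ over $(a,b]$. Since $u_l-a\le u_l(b-a)/b$ for $u_l\le b$,

$$\hat d=\underline d+\frac1{b-a}\sum_{a<u_l\le b}(u_l-a)\delta_l\le\underline d+\hat m\,\frac{b-a}b.$$

For $s\in(a,b]$, it follows that

$$w(s)=w(b)+\hat m\ln\frac bs\ge\underline d+\hat m\,\frac{b-s}b\ge\frac{b-s}{b-a}\,\hat d.$$

The last expression is at most $d_1$, so it also bounds $\min\{w(s),d_1\}$ from below. Therefore

$$\int_a^bh(\min\{w,d_1\})\le(b-a)\,\bar h(\hat d)\le\int_a^b\bar h(d(s))\,ds,$$

where the second step is Jensen's inequality. Summing over the intervals proves (c). ∎

## Appendix E: Proof of Theorem 2

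Let $q$ be the quantile function of the index $\kappa$ of a uniformly random user. By Lemma 2(a), $\mathbb E[\kappa\mid\text{type }j]=\Pi_j$.

The integral $\int_0^uq$ is the least value of $\mathbb E[\kappa\mathbf 1_A]$ over randomized events $A$ of probability $u$. Let $A$ consist of the lowest types, with independent randomization within the boundary type. This gives $\int_0^uq\le\int_0^u\Pi$ for all $u$. Consequently,

$$\int qg\le\int\Pi g\qquad\text{for every nonnegative nonincreasing }g. \tag{7}$$

With $w$ obtained from the pooled profile, define

$$R(x)=\int_0^{\min\{x,d_1\}}q(w^{-1}(y))\,dy.$$

This function is nondecreasing and concave. It is finite because $\int qm<\infty$ and $w^{-1}(d_1)>0$.

To break ties, give each user an independent uniform number $\zeta$ at the start. Set

$$\mathrm{rk}(t)=\Pr[\kappa<t]+\zeta\Pr[\kappa=t],\qquad X(t)=\min\{w(\mathrm{rk}(t)),d_1\},$$

where $w(0)=\infty$. For each $\zeta$, the function $X$ is nonincreasing. The rank $S=\mathrm{rk}(\kappa)$ is uniform, and $q(S)=\kappa$ almost surely. Thus $R'$ is at least $\kappa$ below $X(\kappa)$ and at most $\kappa$ above it.

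It follows that $X(\kappa)$ maximizes $R(x)-\kappa x$. By Lemma 2(b), the strategies $x_n=X(\max_{r\le n}\sigma_r)$ form an equilibrium. All data sizes are at most $d_1$, and $x=\min\{w(S),d_1\}$. Lemma 3(c) gives (c).

By (7) and Lemma 3(a),

$$\mathbb E[R(x)]=\int_0^{d_1}q(w^{-1}(y))\,w^{-1}(y)\,dy\le\int qm\le\int\Pi m\le B_0.$$

Add the nonnegative constant $B_0-\mathbb E[R(x)]$ to the tariff. This preserves the equilibrium and gives (a).

Finally, by Lemma 2(b), (7), and Lemma 3(b), the users' expected cost is

$$\mathbb E[\kappa x]\le\int qw\le\int\Pi w\le\sum_jf_j\Pi_jd_j.$$

Their expected reward is unchanged and their expected cost is no larger, which gives (b). ∎

## Appendix F: Proofs for Section 5.2

**Proof of Proposition 1.** Users are independent, $N=1$, and $c_0=0$. Type 1 has probability $1-\varepsilon$ and $c_1=0$. Type 2 has probability $\varepsilon$. After training, a type-2 user privately learns an independent uniform rank $S$, and his cost is $c_1=q(S)$, where

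$$q(s)=\frac{h(d(1-s))-h(d)}d.$$

Thus $\Pi_1=0$ and $\Pi_2d=\bar h(d)-h(d)=B_0$. For each $D\ge d$, the contract $\{(D,B_0),(d,B_0)\}$ is feasible. Its loss tends to $\varepsilon h(d)$ as $D\to\infty$.

Fix an equilibrium of any mechanism with $B\le B_0$. Let $P(s)$ and $y(s)$ be the expected reward and retained data of a type-2 user with rank $s$, averaged over users. After learning his rank, such a user can imitate any other rank or exercise the minimal right. Fact 1 therefore gives $P(s)\ge\int_s^1yq'\ge0$.

A type-1 user can imitate type 2 before training and any rank afterwards, at no cost. The average expected reward of type 1 is thus at least $\sup_sP(s)$, and

$$B_0\ge(1-\varepsilon)\int yq'.$$

We have $q'(s)=-h'(d(1-s))$ almost everywhere. Since $q(0)=0$, Fubini's theorem gives $\int d(1-s)\,q'(s)\,ds=d\int q=B_0$. By Jensen's inequality and the tangent inequality at $d(1-s)$,

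$$\frac L\varepsilon\ge\int h(y)\ge\int\Big(h(d(1-s))+q'(s)\big(d(1-s)-y(s)\big)\Big)ds\ge\bar h(d)+B_0-\frac{B_0}{1-\varepsilon}.$$

This is the stated bound. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 2(c). For integrable $h$, the lower bound follows from Proposition 1 by letting $D\to\infty$ and then $\varepsilon\to0$.

If $h$ is not integrable, take $0<t<d$. Let $h_t$ equal $h$ on $[t,\infty)$ and follow its tangent at $t$ on $[0,t]$. Then $h_t\le h$ is an integrable learning curve. Apply Proposition 1 to $h_t$. The contracts have the same loss under $h$ and $h_t$, and every mechanism has at least as large a loss under $h$. Hence $\mathrm{Price}(h)\ge\bar h_t(d)/h(d)$, which tends to infinity as $t\downarrow0$. ∎

**Proof of Corollary 2.** Multiplying all sizes and rewards by $t>0$ preserves feasibility. Corollary 1 then gives

$$W\le\frac{t^{-\alpha}}{1-\alpha}L_0+t\rho B_0.$$

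Choosing $t^{1+\alpha}=1/(\rho(1-\alpha))$ makes both coefficients equal to the stated factor.

For tightness, fix $0<\beta<1/(1-\alpha)$. Theorem 3 provides a matched environment and a contract with $L^*\ge\beta L_0$. In an exogenous environment, scaling sizes and rewards together preserves equilibria. Scaling any equilibrium with $0<B<\infty$ to budget $B_0$ gives $LB^\alpha\ge\beta L_0B_0^\alpha$. If $B=0$, scaling shows that $L=\infty$.

Now $\min_t(t^{-\alpha}L+tB)$ equals $(LB^\alpha)^{1/(1+\alpha)}$ times a constant depending only on $\alpha$. Hence $W$ is at least $\beta^{1/(1+\alpha)}$ times the cost of the best rescaling of the contract. ∎

## Appendix G: Proof of Theorem 4

**Part (a).** Offer the original contract items. For item $l$, pay $r_l\ell$ if nothing is revoked and zero otherwise. A user who chooses item $l$ optimally keeps everything or nothing, and his expected payoff is

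$$(r_l-\xi d_l)_+-\theta Td_l\le\max\{0,\;r_l-\Pi d_l\}.$$

A type-$j$ user obtains $r_j-\Pi_jd_j$ by choosing item $j$ and never revoking. By feasibility this is optimal, so $L=L_0$ and $B=B_0$. Thus $\mathrm{Price}_1(h)\le1$. The reverse inequality is part (b) with $k=1$.

**Part (b).** Fix $d>0$, and put

$$\varphi_b=-h'(d\omega_b),\qquad q_b=\frac1b\sum_{a\le b}\varphi_a.$$

Each user has $\theta=0$ and $\xi_a=q_{\tau(a)}/k$, where $\tau$ is a private, uniformly random permutation of $\{1,\dots,k\}$. His loss vector equals $k$ in an independent uniform coordinate $A$ and zero elsewhere. Thus $c_1=q_{\tau(A)}$.

All users have expected cost

$$\Pi=\frac1k\sum_bq_b=\frac1k\sum_b\varphi_b\omega_b.$$

The contract $(d,\Pi d)$ is feasible, with $L_0=h(d)$ and $B_0=\Pi d$.

Fix an equilibrium with $B\le B_0$. Let $P_b$ and $y_b$ be the expected reward and retained data given $\tau(A)=b$, averaged over users, and set $y_{k+1}=0$.

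For a given $a$, let $\eta$ be the cycle $a\mapsto a+1\mapsto\dots\mapsto k\mapsto a$. A user can behave as if his permutation were $\eta\circ\tau$, except that he revokes everything when $\tau(A)=k$. Since $\eta\circ\tau$ is uniform and this deviation is not profitable,

$$\sum_{b=a}^k(P_b-q_by_b)\ge\sum_{b=a}^{k-1}(P_{b+1}-q_by_{b+1}).$$

Equivalently, $P_a\ge\sum_{b\ge a}q_b(y_b-y_{b+1})$. Averaging over $a$ and summing by parts,

$$B\ge\frac1k\sum_bb\,q_b(y_b-y_{b+1})=\frac1k\sum_b\varphi_by_b.$$

Jensen's inequality and the tangent inequality at $d\omega_b$ now give

$$L\ge\frac1k\sum_bh(y_b)\ge\frac1k\sum_bh(d\omega_b)+B_0-B\ge\frac1k\sum_bh(d\omega_b).$$

**Part (c), lower bound.** Since $\omega_b\le(k-b+1)/b$, part (b) gives

$$\mathrm{Price}_k(h)\ge\frac1k\sum_{b=1}^k\frac b{k-b+1}=\frac{k+1}k\sum_{a=1}^k\frac1a-1\ge\ln k-1.$$

**Part (c), upper bound.** Fix a feasible contract. Let $j^*$ be the first index with $u_{j^*}\ge1/2$, and let $K=2+\sum_a\ell_a$. Offer the loss-dependent tariff with $R_\ell(0)=0$ and

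$$R_\ell'(y)=\max_{j\ge j^*}\;\Pi_j\min\{K,\;(d_j/y-1)_+\},$$

where $d_j/0=\infty$. This marginal reward is bounded for each $\ell$, continuous, nonincreasing, and zero beyond $d_{j^*}$. Optimal strategies therefore exist. Fix one in which $x_0$ is a deterministic function of $(\theta,\xi)$.

*Budget.* If $R_\ell'(y)>z>0$, then some $j\ge j^*$ has $z<K\Pi_j$ and

$$y<\frac{d_j}{1+z/\Pi_j}\le\sum_{l\ge j^*}\frac{\delta_l\,\mathbf 1\{z<K\Pi_l\}}{1+z/\Pi_l}.$$

Integrating over $z$ and using Lemma 3(a),

$$\sup_yR_\ell(y)\le\ln(1+K)\sum_{l\ge j^*}\delta_l\Pi_l\le2B_0\ln(1+K).$$

Since $\mathbb E[K]=k+2$, Jensen's inequality gives $B\le2B_0\ln(k+3)$.

*Accuracy.* Condition on a type-$j$ user's parameters, and put $j'=\max\{j,j^*\}$. The deviation in Appendix A gives $\mathbb E[R_\ell'(x)]\le\Pi_j\le\Pi_{j'}$. Because $x\le x_0$ and $K\ge2$,

$$\Pi_{j'}\min\{2,\;d_{j'}/x_0-1\}\le\mathbb E[R_\ell'(x)]\le\Pi_{j'}.$$

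Hence $d_{j'}/x_0-1\le1$.

We claim that $d_{j'}/x-1\le K$ almost surely. If $x=x_0$, this was just shown. If $x<x_0$, optimality gives $R_\ell'(x)\le c_1<K\Pi_{j'}$, which implies the claim by the definition of $R_\ell'$.

It follows that $d_{j'}/x-1\le R_\ell'(x)/\Pi_{j'}$, so $\mathbb E[1/x]\le2/d_{j'}$. Since $u_{j^*-1}<1/2$,

$$L\le2\Big(\frac{u_{j^*-1}}{d_{j^*}}+\sum_{j\ge j^*}\frac{f_j}{d_j}\Big)\le4L_0.$$

Finally, replace $R_\ell(y)$ by $tR_\ell(y/t)$ with $t=1/(2\ln(k+3))$. This multiplies all sizes and rewards by $t$, giving $B\le B_0$ and $L\le8\ln(k+3)L_0$. ∎

## References

[1] N. Ding, Z. Sun, E. Wei, and R. Berry, "Incentivized federated learning and unlearning," arXiv:2308.12502, 2023.

[2] N. Ding, E. Wei, and R. Berry, "Strategic data revocation in federated unlearning," arXiv:2312.01235, 2023.

[3] J. Shao, T. Lin, X. Zhang, Q. Yang, and B. Luo, "Beyond right to be forgotten: Managing heterogeneity side effects through strategic incentives," arXiv:2410.15045, 2024.

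[4] Y. Cui and M. H. Cheung, "The price of forgetting: Data redemption mechanism design for machine unlearning," in *Proc. WiOpt*, 2024.

[5] B. Han, D. Feng, Z. Fang, J. Wang, and H. D. Schotten, "The price of ignorance: Information-free quotation for data retention in machine unlearning," arXiv:2604.11511, 2026.

[6] P. Courty and H. Li, "Sequential screening," *Review of Economic Studies*, vol. 67, 2000.

[7] D. Krähmer and R. Strausz, "Optimal sales contracts with withdrawal rights," *Review of Economic Studies*, vol. 82, 2015.

[8] D. Bergemann, F. Castro, and G. Weintraub, "The scope of sequential screening with ex post participation constraints," *Journal of Economic Theory*, vol. 188, 2020.

[9] A. Haberman, R. Jagadeesan, and F. Yang, "Multidimensional screening with returns," working paper, 2025.

[10] V. Carrasco, V. Farinha Luz, P. Monteiro, and H. Moreira, "Robust mechanisms: The curvature case," *Economic Theory*, vol. 68, 2019.

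[11] D. Bergemann, T. Heumann, and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," arXiv:2512.09129, 2025.

[12] "Robustness and simple contracts in sequential screening," arXiv:2612.50867.

[13] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," in *Proc. IEEE FOCS*, 2014.

[14] A. Roth and G. Schoenebeck, "Conducting truthful surveys, cheaply," in *Proc. ACM EC*, 2012.

[15] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *Journal of Economic Theory*, vol. 172, 2017.

[16] M. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, 1979.

[17] R. Weber, "On the Gittins index for multiarmed bandits," *Annals of Applied Probability*, vol. 2, 1992.

[18] R. Kleinberg, B. Waggoner, and E. G. Weyl, "Descending price optimally coordinates search," in *Proc. ACM EC*, 2016.

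[19] I. Halperin, "Function spaces," *Canadian Journal of Mathematics*, vol. 5, 1953.

[20] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[21] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.
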